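\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand\R{\mathbb{R}}
\newcommand\E{\mathbb{E}}
\newcommand\X{\mathscr{X}}
\newcommand\Y{\mathscr{Y}}
\newcommand\x{\mathbf{x}}
\newcommand\y{\mathbf{y}}
\newcommand\z{\mathbf{z}}
\newcommand\ba{\mathbf{a}}
\newcommand\bd{\mathbf{d}}
\newcommand\bg{\mathbf{g}}
\newcommand\bu{\mathbf{u}}
\newcommand\bv{\mathbf{v}}
\newcommand\bw{\mathbf{w}}
\newcommand\eps{\varepsilon}
\newcommand\lmax{\lambda_{\max}}
\newcommand\KL{\mathrm{KL}}
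\newcommand\Br{\mathsf{D}}
\newcommand\ip[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}

\title{Near-Optimal Linear Minimization Complexity for\\ Wasserstein Distributionally Robust Constrained Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Wasserstein distributionally robust problems, smoothed by entropy at level $\eps$, over a convex set given by a linear minimization oracle. Villuendas, Besan\c{c}on and Malick obtain the rate $t^{-1/3}$ after $t$ oracle calls, up to a sampling bias. The best general-purpose Frank--Wolfe guarantee is $(L+G^2/\eps)D^2/t$, where the loss is $L$-smooth and $G$-Lipschitz and $D$ bounds the diameter. We show that the term which blows up with the smoothing can be accelerated on every compact convex set. Up to logarithms, our method has the rate
\[
\frac{LD^2}{t}+\frac{G^2D^2}{\eps\,t^2},
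\]
for every Wasserstein radius and with no error floor. On a given instance it still needs only $O(\delta^{-2})$ evaluations of the loss, taken in a simple set enclosing the feasible one, to reach accuracy $\delta$. A lower bound shows that the better of this rate and the classical nonsmooth rate is optimal, up to logarithms, at every smoothing level. As a consequence, the unsmoothed problem can be solved with $\widetilde O(1/\delta)$ linear minimizations.
\end{abstract}

\section{Introduction: robust decisions, oracles, and examples}

\subsection{Context}

A decision $\x$ must be chosen in a compact convex set $\X\subset\R^n$. Its loss $f(\x,\xi)$ depends on a scenario $\xi\in\Xi\subset\R^d$, of which we have observations $\widehat\xi_1,\dots,\widehat\xi_N\in\Xi$. Wasserstein distributionally robust optimization (WDRO) minimizes the largest expected loss $\mathcal R(\x)$ over the distributions on $\Xi$ that can be reached from the empirical one at transport cost at most $\varrho>0$. Let $c$ be the ground cost and $c_k=c(\widehat\xi_k,\cdot)$. When $\Xi$ is compact, $f$ and $c$ are continuous and $c$ vanishes exactly on the diagonal, duality \cite{BM,GK} gives
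\begin{equation}\label{eq:wdro}
\mathcal R(\x)=\inf_{\lambda\ge0}F_0(\x,\lambda),\qquad
F_0(\x,\lambda)=\lambda\varrho+\frac1N\sum_{k=1}^N\sup_{\zeta\in\Xi}\{f(\x,\zeta)-\lambda c_k(\zeta)\}.
\end{equation}
Entropic smoothing \cite{AIM} replaces $F_0$ by
\begin{equation}\label{eq:F}
F(\x,\lambda)=\lambda\varrho+\frac\eps N\sum_{k=1}^N\log\E_{\zeta\sim\nu_k}\exp\Big(\frac{f(\x,\zeta)-\lambda c_k(\zeta)}\eps\Big),
\end{equation}
where $\eps>0$ and $\nu_k$ is the Gaussian $\mathcal N(\widehat\xi_k,\sigma^2\mathbf I)$ conditioned on $\Xi$.

Villuendas, Besan\c{c}on and Malick \cite{VBM} minimize \eqref{eq:F} when $\X$ is available through a linear minimization oracle (LMO), which returns a point of $\arg\min_{\bv\in\X}\ip{\y}{\bv}$ for any given $\y$. Their main theorem states the rate $O(t^{-1/3})$ for a momentum stochastic Frank--Wolfe method, provided that $\varrho$ exceeds a multiple of $\sigma^2d$. Their gradient estimator uses $S$ samples per data point and is biased. A revised version \cite{VBM2} accounts for the bias and obtains $O(t^{-1/3}+1/S)$. Accuracy $\delta$ thus costs $O(\delta^{-3})$ LMO calls and $O(\delta^{-4})$ evaluations of the loss.

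Better exponents are known for related problems. When projections are allowed, $\widetilde O(\delta^{-2})$ evaluations suffice for objectives of this type \cite{WGX,Wei,IG}. Conditional gradient sliding \cite{LZ} combines $O(\delta^{-2})$ unbiased gradients with $O(\delta^{-1})$ LMO calls, and \cite{Jiang} reaches the same exponents for convex compositional objectives. The number of LMO calls in sliding is proportional to the smoothness constant of the objective. If the loss is $L$-smooth and $G$-Lipschitz in $\x$, that constant can be of order $L+G^2/\eps$, so it is large when \eqref{eq:F} is close to \eqref{eq:wdro}. Nonsmooth projection-free methods \cite{TJNO,AN,GS} avoid the factor $1/\eps$, but need $O(\delta^{-2})$ calls. Both guarantees are optimal in high dimension for general smooth and nonsmooth objectives \cite{Jaggi,Lan}. The usual faster rates require more of the problem, such as strong convexity of the set \cite{GH}.

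Our goal is to determine how many linear minimizations \eqref{eq:F} requires, without giving up the $\delta^{-2}$ sampling cost. Two examples serve as a guide.

\begin{example}[Traffic assignment]\label{ex:ta}
As in \cite{VBM}, $\X$ is a flow polytope and $f$ measures congestion under uncertain travel times. One LMO call computes shortest paths for all origin--destination pairs.
\end{example}

\begin{example}[Spanning trees with uncertain costs]\label{ex:st}
Here $\X$ is the spanning tree polytope and $f(\x,\xi)=\ip{\ba(\xi)}{\x}$, where the edge costs $\ba(\xi)$ are continuous, possibly nonlinear, functions of the scenario. One LMO call computes a minimum spanning tree.
\end{example}

\subsection{Contributions and outline}

We reduce the number of LMO calls caused by the smoothing to its square root, up to a logarithmic factor (Theorem~\ref{thm:main}), and we prove a matching lower bound (Theorem~\ref{thm:lower}). The table compares the guarantees at accuracy $\delta$. Its second and third rows feed general-purpose methods with unbiased gradients and disregard the cost of optimizing $\lambda$. The last column shows only the dependence on $\delta$, and $\widetilde O$ hides logarithms.

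\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|c|}
\hline
 & LMO calls & Evaluations\\ \hline
Momentum Frank--Wolfe \cite{VBM,VBM2} & $O(\delta^{-3})$ & $\delta^{-4}$\\
Sliding \cite{LZ} & $O\big(\frac{LD^2}{\delta}+\frac{G^2D^2}{\eps\delta}\big)$ & $\delta^{-2}$\\
Nonsmooth methods \cite{TJNO,AN} & $O\big(\frac{G^2D^2}{\delta^2}\big)$ & $\delta^{-2}$\\ \hline
Theorem~\ref{thm:main} & $\widetilde O\big(\frac{LD^2}{\delta}+\frac{GD}{\sqrt{\eps\delta}}\big)$ & $\delta^{-2}$\\
Theorem~\ref{thm:lower} & $\Omega\big(\min\big\{\frac{LD^2}{\delta}+\frac{GD}{\sqrt{\eps\delta}},\frac{G^2D^2}{\delta^2}\big\}\big)$ & \\ \hline
\end{tabular}
\end{center}

For losses that are affine in the decision, the rate is $\widetilde O(1/t^2)$ on every compact convex set. For the nonsmooth problem \eqref{eq:wdro}, we obtain $\widetilde O((LD^2+GD\sqrt d)/\delta)$ calls, with no concavity assumption in the scenario (Corollary~\ref{cor:wdro}).

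The gain has a simple origin. The part of the Hessian of $F$ in $\x$ that comes from smoothing is a covariance matrix divided by $\eps$. Its \emph{trace} is therefore at most $G^2/\eps$, and this part tolerates a Gaussian perturbation whose variance per coordinate does not shrink with the dimension. We use the perturbation to stabilize the directions sent to the oracle.

This stabilization is the mechanism behind the Steiner point in nested convex body chasing \cite{BKLLS}. It was recently used in \cite{MG,Log} to speed up first-order methods on sets of small Gaussian width, such as the $\ell_1$ ball; see also \cite{BGMM}. These works are the closest to ours in technique: read through duality, they bear on linear minimization for an explicit finite maximum of affine functions. In our problem the losses are curved, and the adversary chooses a distribution that can only be sampled. We add two ingredients to handle this. The first is a sampled model that controls the gradients of $F$ at all feasible points at once (Proposition~\ref{prop:model}). The second is an inequality that lets one LMO call serve a long block of stochastic gradient steps (Lemma~\ref{lem:key}).

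Our results concern oracle complexity. As in \cite{TJNO,AN,GS}, and unlike in \cite{VBM}, the loss is evaluated on a simple set enclosing $\X$, although the output is feasible. Between two LMO calls, the method solves many explicit convex problems over the points already returned. As in \cite{VBM}, the sampling cost has a constant that is exponential in $1/\eps$. This constant does not enter the number of LMO calls.

Section~\ref{sec:model} gives the assumptions and builds the model. Section~\ref{sec:method} presents the algorithm and its analysis. Section~\ref{sec:sharp} proves the lower bound and treats \eqref{eq:wdro}. Two standard facts are recalled in Appendix~\ref{app}.

\section{The smooth robust objective and its sampled model}\label{sec:model}

We first state the assumptions and two elementary properties of $F$. We then construct the model on which the algorithm relies. Norms are Euclidean, and $Z$ is a standard Gaussian vector in $\R^n$.

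\subsection{Assumptions and examples}

\begin{assumption}[On the decision sets]\label{as:set}
The set $\X$ is compact and convex. We know one of its points and have an LMO for it. It is contained in a compact convex set $\Y$, of diameter at most $D>0$, onto which we can project.
\end{assumption}

One may take for $\Y$ the ball of radius $\operatorname{diam}\X$ around the known point.

\begin{assumption}[On the loss]\label{as:loss}
The maps $f$ and $\nabla_\x f$ are continuous on $\R^n\times\Xi$. Each $f(\cdot,\xi)$ is convex, and its gradient is $L$-Lipschitz within distance $D$ of $\X$, where $L\ge0$. We know positive bounds $\|f\|_\infty$ and $G$ for $|f|$ and $\|\nabla_\x f\|$ on $\Y\times\Xi$.
\end{assumption}

In Example~\ref{ex:ta}, the usual loss is a sum of linear terms and of powers of the flows, with exponents at least two. Taking positive parts inside the powers extends it to $\R^n$, and the assumption holds. In Example~\ref{ex:st}, it holds with $L=0$.

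\begin{assumption}[On the scenarios and the ground cost]\label{as:cost}
The set $\Xi$ is compact and has positive Lebesgue measure. The cost $c$ is measurable, with $0\le c\le C_c$.
\end{assumption}

We restrict $\lambda$ to an interval $I=[0,\lmax]$, where $\lmax>0$ is arbitrary for now; Proposition~\ref{prop:lambda} gives a choice that loses nothing. We write $\z=(\x,\lambda)$ and
\[
F^\star=\min_{\X\times I}F,\qquad G_\lambda=\max\{\varrho,C_c\},\qquad R=GD+\lmax G_\lambda .
\]
An \emph{evaluation} consists in drawing $\zeta$ from some $\nu_k$ and computing $f(\x,\zeta)$ and $\nabla_\x f(\x,\zeta)$ at one point $\x\in\Y$. Finally, we fix a number
\begin{equation}\label{eq:Gamma}
\Gamma\ \ge\ \frac{e^{2\|f\|_\infty/\eps}}{\min_k\E_{\nu_k}e^{-\lmax c_k/\eps}} .
\end{equation}
If $\Xi$ is convex and $c(\xi,\zeta)\le L_c\|\xi-\zeta\|^2$, a dilation about $\widehat\xi_k$ in the Gaussian integral shows that $\Gamma=e^{2\|f\|_\infty/\eps}(1+2\lmax L_c\sigma^2/\eps)^{d/2}$ is admissible.

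\subsection{Gradients and Bregman divergence of the robust objective}

For $\z\in\Y\times I$, set
\[
\alpha^k_\z(\zeta)=\exp\Big(\frac{f(\x,\zeta)-\|f\|_\infty-\lambda c_k(\zeta)}\eps\Big)\in(0,1].
\]
Let $\pi^k_\z$ be the probability measure proportional to $\alpha^k_\z\nu_k$. Let $\pi_\z$ be the law of $(k,\zeta)$ when $k$ is uniform and $\zeta\sim\pi_\z^k$. The next proposition combines the known gradient formula \cite{AIM,VBM} with rejection sampling.

\begin{proposition}[Unbiased gradients]\label{prop:grad}
The function $F$ is convex and continuously differentiable. For $\z\in\Y\times I$, the vector
\[
\mathcal G(\z)=\big(\nabla_\x f(\x,\zeta),\ \varrho-c_k(\zeta)\big),\qquad (k,\zeta)\sim\pi_\z,
\]
has mean $\nabla F(\z)$, and its two components are bounded by $G$ and $G_\lambda$. Moreover $\mathrm d\pi^k_\z/\mathrm d\nu_k\le\Gamma$, and an exact draw from $\pi^k_\z$ costs at most $\Gamma$ evaluations in expectation.
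\end{proposition}

\begin{proof}
Convexity follows from H\"older's inequality, and the formula for $\nabla F$ from differentiation under the integral over the compact set $\Xi$. By \eqref{eq:Gamma}, $\E_{\nu_k}\alpha^k_\z\ge1/\Gamma$, which bounds the density. To sample, draw $\zeta\sim\nu_k$ and accept it with probability $\alpha_\z^k(\zeta)$, repeating until acceptance.
\end{proof}

In particular, $F-F^\star\le R$ on $\X\times I$. Write $\Br_F(\z_0,\z)=F(\z_0)-F(\z)-\ip{\nabla F(\z)}{\z_0-\z}$, and let $\Br_\zeta(\x_0,\x)$ be the same quantity for $f(\cdot,\zeta)$.

\begin{lemma}\label{lem:bregman}
For $\z_0,\z\in\X\times I$ and $\zeta\in\Xi$,
\begin{align}
&\Br_F(\z_0,\z)=\eps\,\KL(\pi_\z\|\pi_{\z_0})+\E_{\pi_\z}\Br_\zeta(\x_0,\x),\label{eq:split}\\
&\|\nabla_\x f(\x_0,\zeta)-\nabla_\x f(\x,\zeta)\|^2\le2L\,\Br_\zeta(\x_0,\x).\label{eq:coco}
\end{align}
\end{lemma}

\begin{proof}
Integrating the logarithm of the ratio of the two densities gives
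\[
\eps\,\KL(\pi_\z\|\pi_{\z_0})=F(\z_0)-F(\z)-\E_{\pi_\z}[f(\x_0,\zeta)-f(\x,\zeta)]-(\lambda_0-\lambda)\,\partial_\lambda F(\z).
\]
Adding $\E_{\pi_\z}\Br_\zeta(\x_0,\x)$ gives \eqref{eq:split}. Inequality \eqref{eq:coco} is classical, and trivial if $L=0$. If $L>0$, the function $\phi=f(\cdot,\zeta)-\ip{\nabla_\x f(\x,\zeta)}{\cdot}$ is minimized at $\x$, and $\|\nabla\phi(\x_0)\|/L\le D$. Hence $\phi(\x)\le\phi(\x_0-\nabla\phi(\x_0)/L)\le\phi(\x_0)-\|\nabla\phi(\x_0)\|^2/(2L)$.
\end{proof}

\subsection{A model that controls all gradients}\label{sec:build}

Fix an anchor $\z_0\in\X\times I$ and a tolerance $\Delta\in(0,R]$. Let $\ba(\zeta)=\nabla_\x f(\x_0,\zeta)$, and set
\begin{equation}\label{eq:par1}
\begin{gathered}
K=\frac R\Delta,\qquad B=\frac{GD}{\sqrt{\eps\Delta}},\qquad \tau=\frac DB,\qquad \mu=L+\frac{\Delta B}{D^2},\\
M_0=\lceil K^2\rceil,\qquad b=\lceil16KB\rceil,\qquad S=\lceil10\Gamma\log(eK)\rceil .
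\end{gathered}
\end{equation}
A \emph{group} $\omega$ consists of a uniform index $k$ and, given $k$, of independent scenarios $\zeta_1\sim\pi^k_{\z_0}$ and $\zeta_2,\dots,\zeta_S\sim\nu_k$. The one exact draw makes self-normalized averages unbiased, a device from particle Markov chain Monte Carlo \cite{ADH}. Define
\[
p_s=\frac{\alpha^k_{\z_0}(\zeta_s)}{\sum_{s'=1}^S\alpha^k_{\z_0}(\zeta_{s'})},\qquad
r_\omega(\bu)=\eps\log\sum_{s=1}^Sp_s\cosh\frac{\ip{\ba(\zeta_s)}{\bu}}\eps .
\]
The function $r_\omega$ is smooth, convex, nonnegative and $G$-Lipschitz, and $r_\omega(0)=0$. For any vector $\ba$ and real $y$ we have $\E\cosh(y+\ip{\ba}{Z})=e^{\|\ba\|^2/2}\cosh y$. Jensen's inequality therefore gives the dimension-free estimate
\begin{equation}\label{eq:gauss}
\E_Z\,r_\omega(\bu+\tau Z)\le r_\omega(\bu)+\frac{\tau^2G^2}{2\eps}=r_\omega(\bu)+\frac\Delta2 .
\end{equation}
The \emph{model} is the pair $(\bg,r)$, where $\bg$ is the average of the $\x$-components of $M_0$ independent copies of $\mathcal G(\z_0)$, and
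\[
r=\frac{16}b\sum_{j=1}^br_{\omega_j}
\]
for independent groups $\omega_1,\dots,\omega_b$.

We will apply the next inequality at points that depend on the model, so its uniformity matters.

\begin{proposition}[Model inequality]\label{prop:model}
There is a random variable $\mathcal E$, determined by the samples above, with $\E\,\mathcal E\le10\Delta$ and such that, simultaneously for all $\z\in\X\times I$ and all $\bu$ with $\|\bu\|\le D$,
\begin{equation}\label{eq:model}
\ip{\nabla_\x F(\z)}{\bu}\le\ip{\bg}{\bu}+r(\bu)+\frac\mu2\|\bu\|^2+\Br_F(\z_0,\z)+\mathcal E .
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: changing the decision.} By \eqref{eq:coco},
\begin{equation}\label{eq:s1}
\ip{\nabla_\x F(\z)-\E_{\pi_\z}\ba}{\bu}\le\E_{\pi_\z}\sqrt{2L\,\Br_\zeta(\x_0,\x)}\;\|\bu\|\le\E_{\pi_\z}\Br_\zeta(\x_0,\x)+\frac L2\|\bu\|^2 .
\end{equation}

\emph{Step 2: changing the distribution.} Let $\bar r=\E_\omega r_\omega$. We prove the deterministic inequality
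\begin{equation}\label{eq:s2}
\ip{\E_{\pi_\z}\ba-\E_{\pi_{\z_0}}\ba}{\bu}\le\eps\,\KL(\pi_\z\|\pi_{\z_0})+4\bar r(\bu)+\Delta .
\end{equation}
Both sides are averages over $k$, so we may fix $k$. Let $w$ and $w_0$ be the densities of $\pi^k_\z$ and $\pi^k_{\z_0}$ with respect to $\nu_k$, and let $\bar w$ and $\bar w_0$ be their averages over $\zeta_1,\dots,\zeta_S$. Then $p_s=w_0(\zeta_s)/(S\bar w_0)$. Put
\[
p'_s=\frac{w(\zeta_s)}{S\bar w_0},\qquad q=\sum_sp_s'=\frac{\bar w}{\bar w_0}.
\]
The group has density $w_0(\zeta_1)$ with respect to $\nu_k^{\otimes S}$. When we integrate a symmetric function of the scenarios, this density can be replaced by $\bar w_0$. Hence, for bounded $\phi$,
\begin{equation}\label{eq:sym}
\E\sum_sp_s\phi(\zeta_s)=\E_{\pi^k_{\z_0}}\phi,\qquad
\E\sum_sp'_s\phi(\zeta_s)=\E_{\pi^k_\z}\phi,\qquad
\E(q-3)_+=\E_{\nu_k^{\otimes S}}(\bar w-3\bar w_0)_+ .
\end{equation}
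In particular $\E q=1$.

Let $y_s=\ip{\ba(\zeta_s)}{\bu}/\eps$. Apply Lemma~\ref{lem:dv} on $\{1,\dots,S\}\times\{+,-\}$ to the function $(s,\pm)\mapsto\pm y_s$. Take $Q(s,\pm)=p_s/2$, $Q'(s,+)=p'_s/(1+q)$ and $Q'(s,-)=p_s/(1+q)$. After multiplication by $1+q$, this gives
\[
\sum_s(p'_s-p_s)y_s\le\sum_sp'_s\log\frac{w(\zeta_s)}{w_0(\zeta_s)}+(1+q)\log\frac2{1+q}+\frac{1+q}\eps\,r_\omega(\bu).
\]
The middle term is at most $1-q$, which has mean zero. Since $0\le r_\omega(\bu)\le GD$, we also have $(1+q)r_\omega(\bu)\le4r_\omega(\bu)+GD(q-3)_+$. Take expectations and use \eqref{eq:sym}. As $GD\le K\Delta$, inequality \eqref{eq:s2} follows once we show that $\E(q-3)_+\le1/K$.

Under $\nu_k^{\otimes S}$, the variables $U_s=(w-3w_0)(\zeta_s)/(10\Gamma)$ are independent and lie in $[-1,1]$. Both densities have mean one and are bounded by $\Gamma$, so $\E U_s=-1/(5\Gamma)$ and $\E U_s^2\le1/(10\Gamma)$. Thus $\E e^{U_s}\le1+\E U_s+\E U_s^2\le e^{-1/(10\Gamma)}$. Using $y_+\le e^y$, we conclude that
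\[
\E(q-3)_+=\frac{10\Gamma}S\,\E_{\nu_k^{\otimes S}}\Big(\sum_sU_s\Big)_+\le\frac{10\Gamma}S\,e^{-S/(10\Gamma)}\le\frac1K .
\]

\emph{Step 3: replacing $\bar r$ by its sampled version.} We use a PAC-Bayesian argument \cite{Catoni} with Gaussian prior and posterior. Let $\tilde r_\omega=\min\{r_\omega/(GD),1\}$ and
\[
\Phi(\bw)=\frac b2\,\E_\omega\tilde r_\omega(\bw)-\sum_{j=1}^b\tilde r_{\omega_j}(\bw),\qquad
\Lambda=\log\E_Z\,e^{\Phi(\tau Z)} .
\]
Since $e^{-y}\le1-y/2$ on $[0,1]$, independence of the groups gives $\E e^{\Phi(\bw)}\le1$ for each $\bw$. By Fubini's theorem and Jensen's inequality, $\E\Lambda\le0$. For every realization and every $\bu$, Lemma~\ref{lem:dv} gives
\begin{equation}\label{eq:pac}
\E_Z\Phi(\bu+\tau Z)\le\frac{\|\bu\|^2}{2\tau^2}+\Lambda .
\end{equation}
By convexity, at least one of the two values $r_\omega(\bu\pm\tau Z)$ is at least $r_\omega(\bu)$. For $\|\bu\|\le D$ we have $r_\omega(\bu)\le GD$, so the symmetry of $Z$ and \eqref{eq:gauss} yield
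\[
\frac{r_\omega(\bu)}{2GD}\le\E_Z\,\tilde r_\omega(\bu+\tau Z)\le\frac{r_\omega(\bu)+\Delta/2}{GD}.
\]
Insert these bounds in \eqref{eq:pac} and multiply by $16GD/b$. Since $8GD/(b\tau^2)\le\Delta B/(2D^2)$, we get
\begin{equation}\label{eq:s3}
4\bar r(\bu)\le r(\bu)+8\Delta+\frac{\Delta B}{2D^2}\|\bu\|^2+\frac{16GD}b\Lambda .
\end{equation}

Finally, add \eqref{eq:s1}, \eqref{eq:s2} and \eqref{eq:s3}, and use \eqref{eq:split}. This proves \eqref{eq:model} with
\[
\mathcal E=D\,\|\bg-\E_{\pi_{\z_0}}\ba\|+9\Delta+\frac{16GD}b\Lambda .
\]
The first term has expectation at most $GD/\sqrt{M_0}\le\Delta$.
\end{proof}

\section{A first-order method with few linear minimizations}\label{sec:method}

The method works in phases. Each phase builds a model, uses it to find a small polytope inside $\X$, and minimizes $F$ over that polytope. We describe one phase and then analyze the whole scheme.

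\subsection{The perturbed penalty at work}

Fix a model $(\bg,r)$. For a nonempty polytope $P\subseteq\X$, define
\begin{equation}\label{eq:psi}
\psi_P(\x,\bw)=\min_{\bv\in P}\Big\{\ip{\bg}{\bv-\x}+r(\bv-\bw)+\frac\mu2\|\bv-\x\|^2\Big\},\qquad
\Psi_P(\x)=\E_Z\,\psi_P(\x,\x+\tau Z).
\end{equation}
The penalty $\Psi_P(\x)$ is the price, according to the model, of moving from $\x$ into $P$. Only the argument of $r$ is perturbed, because perturbing the quadratic term would cost a factor $n$.

The expression in braces is jointly convex in $(\bv,\x,\bw)$ and $\mu$-strongly convex in $\bv$, with $\mu>0$. It has a unique minimizer $\bv_P(\x,\bw)$. The functions $\psi_P$ and $\Psi_P$ are therefore convex and, by Danskin's theorem, continuously differentiable, with $\nabla\Psi_P(\x)=-\E_Z\,\y_P(\x,Z)$ for
\[
\y_P(\x,Z)=\bg+\nabla r(\bv-\x-\tau Z)+\mu(\bv-\x),\qquad \bv=\bv_P(\x,\x+\tau Z).
\]
For $\x\in\Y$, this vector has norm at most $G_\Psi=17G+\mu D$. We will use two further facts:
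\begin{align}
&\Psi_P(\x)\le8\Delta&&\text{for all }\x\in P,\label{eq:inside}\\
&\Psi_P(\x)\ge\min_{\bv\in P}\Big\{\ip{\bg}{\bv-\x}+r(\bv-\x)+\frac\mu2\|\bv-\x\|^2\Big\}&&\text{for all }\x .\label{eq:jensen}
\end{align}
The first follows by choosing $\bv=\x$ in \eqref{eq:psi} and using \eqref{eq:gauss} at $\bu=0$. The second is Jensen's inequality for $\psi_P(\x,\cdot)$.

The remaining parameters of a phase are
\begin{equation}\label{eq:par2}
\begin{gathered}
\beta=\sqrt{2\log\Big(1+\frac{BG_\Psi D}\Delta\Big)},\qquad A=1+\frac{\mu D^2}{2\Delta}+\beta B,\qquad T=\lceil2A\rceil,\\
m=\max\big\{M_0,\lceil(G_\Psi D/\Delta)^2\rceil\big\},\qquad M=mT,\qquad \gamma=M_0/M .
\end{gathered}
\end{equation}
Algorithm~\ref{alg} takes $M$ stochastic gradient steps on $F+\Psi_P$ and adds one point to $P$ after each block of $m$ steps. Gradients are computed at a running average, as in \cite{NS,Cut}; this average moves little during a block. The gradient of $F$ is sampled only on a fraction $\gamma$ of the steps.

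\begin{algorithm}[ht]
\caption{One phase, with anchor $\z_0\in\X\times I$ and tolerance $\Delta$}\label{alg}
\begin{algorithmic}[1]
\State Build the model $(\bg,r)$ of Section~\ref{sec:build}. Set $P_0=\{\x_0\}$ and $\bar\z_0=\z_1=\z_0$.
\For{$t=1,\dots,T$}
\For{$i\in\mathscr J_t=\{(t-1)m+1,\dots,tm\}$}
\State $\bar\z_i=(\bar\x_i,\bar\lambda_i)\gets\bar\z_{i-1}+(\z_i-\bar\z_{i-1})/(M+i)$
\State $\y_i\gets\y_{P_{t-1}}(\bar\x_i,Z_i)$, with a fresh Gaussian vector $Z_i$
\State $\bd_i\gets(-\y_i,0)$; with probability $\gamma$, add a fresh copy of $\mathcal G(\bar\z_i)/\gamma$ to $\bd_i$
\State $\z_{i+1}\gets$ projected step from $\z_i$ along $-\bd_i$, on $\Y\times I$\label{l:step}
\EndFor
\State $\bv_t\gets\mathrm{LMO}\big(\sum_{i\in\mathscr J_t}\y_i\big)$ and $P_t\gets\conv(P_{t-1}\cup\{\bv_t\})$
\EndFor
\State From $\z_0$, take $M_0$ projected steps on $P_T\times I$ with fresh gradients $\mathcal G$.\label{l:final}
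\State \Return the average $\z_{\mathrm{out}}$ of the $M_0$ points at which these gradients were drawn
\end{algorithmic}
\end{algorithm}

The projected steps are those of Lemma~\ref{lem:ogd}. Line~\ref{l:step} uses the horizon $M$, with $V_\x=G/\sqrt\gamma+G_\Psi$ and $V_\lambda=G_\lambda/\sqrt\gamma$. Line~\ref{l:final} uses the horizon $M_0$, with $V_\x=G$ and $V_\lambda=G_\lambda$.

\begin{remark}
The minimizations in \eqref{eq:psi} and the projections onto $P_T$ are explicit smooth convex problems in at most $T+1$ barycentric coordinates. They call neither oracle, and we take them to be solved exactly, as is usual for fully corrective Frank--Wolfe methods. Their number is polynomial in $K$, $B$ and $LD^2/\Delta$.
\end{remark}

\subsection{Convergence analysis}

We first check that the restriction on $\lambda$ is harmless at every radius. The hypothesis below holds for all $\varrho>0$ if, for instance, $\Xi$ is convex and $c(\xi,\zeta)\le L_c\|\xi-\zeta\|^2$.

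\begin{proposition}[Range of the multiplier]\label{prop:lambda}
Suppose that $\kappa_0=\min_k\nu_k(c_k\le\varrho/2)$ is positive. If $\lmax\ge\frac2\varrho\big(2\|f\|_\infty+\eps\log\frac1{\kappa_0}\big)$, then $F^\star=\inf_{\X\times\R_+}F$.
\end{proposition}

\begin{proof}
Restrict the expectations in \eqref{eq:F} to $\{c_k\le\varrho/2\}$. For $\x\in\X$ and $\lambda\ge\lmax$, this gives
$F(\x,\lambda)\ge\lambda\varrho/2-\|f\|_\infty+\eps\log\kappa_0\ge\|f\|_\infty\ge F(\x,0)$.
\end{proof}

We can now state the main result. The schedule does not depend on the target accuracy.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:set}--\ref{as:cost} hold, and let $\z^{(0)}\in\X\times I$. For $j\ge0$, let $\z^{(j+1)}$ be the output of Algorithm~\ref{alg} with anchor $\z^{(j)}$ and tolerance $\Delta_j=(7/8)^jR/96$. Then $\z^{(j)}\in\X\times I$ and
\[
\E F(\z^{(j)})-F^\star\le(7/8)^jR .
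\]
For $\delta\in(0,R)$, put $\ell=\log\big(e+(R+LD^2)/\min\{\delta,\eps\}\big)$. The right-hand side is at most $\delta$ after
\begin{equation}\label{eq:lmo}
O\bigg(\frac{LD^2}\delta+GD\sqrt{\frac{\ell}{\eps\delta}}+\ell\bigg)\quad\text{LMO calls}
\end{equation}
and, in expectation,
\begin{equation}\label{eq:eval}
O\bigg(\Gamma\,\frac{R^2}{\delta^2}+\Gamma\,\frac{\ell\,RGD}{\eps^{1/2}\delta^{3/2}}\bigg)\quad\text{evaluations}.
\end{equation}
The implied constants are absolute.
\end{theorem}

For a fixed instance and large $t$, the expected error after $t$ LMO calls is therefore at most an absolute constant times $LD^2/t+G^2D^2\log t/(\eps t^2)$.

The proof rests on the following lemma. It says that if a tangent plane of the penalty is high at a new point $\bv$, then adding $\bv$ to the polytope lowers the penalty in a whole neighborhood of the point of tangency.

\begin{lemma}[Decrease of the penalty]\label{lem:key}
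Let $P\subseteq P'\subseteq\X$ be nonempty polytopes, and let $H=\Psi_P-\Psi_{P'}\ge0$. For all $\bv\in P'$ and all $\x,\x'\in\Y$ with $\|\x-\x'\|\le D/T$,
\[
\Psi_P(\x)+\ip{\nabla\Psi_P(\x)}{\bv-\x}\le T\,H(\x')+12\Delta .
\]
\end{lemma}

\begin{proof}
Let $h=\psi_P-\psi_{P'}$. For $\x\in\Y$, the objective in \eqref{eq:psi} is $G_\Psi$-Lipschitz in $\bv$ on $\X$, so $0\le h(\x,\bw)\le G_\Psi D$ for all $\bw$. Below, $h$ and its partial gradients are evaluated at $(\x,\x+\tau Z)$. Thus $H(\x)=\E h$ and $\nabla H(\x)=\E\nabla_\x h+\E\nabla_\bw h$. We bound the two terms in turn.

Danskin's theorem gives $\nabla_\x h=\mu(\bv_{P'}-\bv_P)$. Since $\bv_P\in P'$, strong convexity gives $h\ge\frac\mu2\|\bv_P-\bv_{P'}\|^2$. Therefore
\[
D\|\nabla_\x h\|\le D\sqrt{2\mu h}\le\frac{\mu D^2}{2\Delta}\,h+\Delta .
\]

For the second term we argue as for the Steiner point \cite{BKLLS}. Gaussian integration by parts gives $\E\nabla_\bw h=\E[Zh]/\tau$. For any unit vector $\theta$, since $h\ge0$,
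\[
\E[\ip Z\theta\,h]\le\beta\,\E h+G_\Psi D\;\E(\ip Z\theta-\beta)_+\le\beta H(\x)+G_\Psi D\,e^{-\beta^2/2}.
\]
With $D/\tau=B$ and the choice of $\beta$, we get $D\|\E\nabla_\bw h\|\le\beta B\,H(\x)+\Delta$.

Set $\phi=AH+2\Delta$. The two bounds show that
\begin{equation}\label{eq:harnack}
H+D\|\nabla H\|\le\phi\qquad\text{on }\Y .
\end{equation}
In particular $\|\nabla\phi\|\le A\phi/D$, so $\log\phi$ is $(A/D)$-Lipschitz on the convex set $\Y$. Since $T\ge2A$, it follows that $\phi(\x)\le e^{1/2}\phi(\x')\le TH(\x')+4\Delta$. Finally, write $\Psi_P=\Psi_{P'}+H$. Convexity of $\Psi_{P'}$, together with \eqref{eq:inside} and \eqref{eq:harnack}, gives
\[
\Psi_P(\x)+\ip{\nabla\Psi_P(\x)}{\bv-\x}\le\Psi_{P'}(\bv)+H(\x)+D\|\nabla H(\x)\|\le8\Delta+\phi(\x).\qedhere
\]
\end{proof}

\begin{lemma}[Progress of one phase]\label{lem:phase}
For every anchor $\z_0\in\X\times I$ and every $\Delta\in(0,R]$,
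\[
\E F(\z_{\mathrm{out}})-F^\star\le\tfrac34\big(F(\z_0)-F^\star\big)+12\Delta .
\]
\end{lemma}

\begin{proof}
Let $\z^\star=(\x^\star,\lambda^\star)$ minimize $F$ on $\X\times I$. Write $\Psi_t=\Psi_{P_t}$, $H_t=\Psi_{t-1}-\Psi_t\ge0$ and $W_t(\z)=F(\z)+\Psi_t(\x)$.

\emph{Step 1: telescoping.} For $i\in\mathscr J_t$, let $\widetilde W_i$ be the affine tangent of $W_{t-1}$ at $\bar\z_i$. Since $(M+i)\bar\z_i=(M+i-1)\bar\z_{i-1}+\z_i$ and $\widetilde W_i\le W_{t-1}$,
\[
(M+i)\,W_{t-1}(\bar\z_i)\le(M+i-1)\,W_{t-1}(\bar\z_{i-1})+\widetilde W_i(\z_i).
\]
At $i=tm$, replacing $W_{t-1}$ by $W_t$ lowers the left-hand side by at least $MH_t(\bar\x_{tm})$. Summing over all steps and using $\Psi_0(\x_0)\le8\Delta$, we obtain
\begin{equation}\label{eq:tel}
2M\,W_T(\bar\z_M)\le M\big(F(\z_0)+8\Delta\big)+\sum_{i=1}^M\widetilde W_i(\z_i)-M\sum_{t=1}^TH_t(\bar\x_{tm}).
\end{equation}
Given the past, $\bd_i$ has mean $\nabla W_{t-1}(\bar\z_i)$, which is the slope of $\widetilde W_i$. Its two components have second moments at most $V_\x^2$ and $V_\lambda^2$. By Lemma~\ref{lem:ogd},
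\begin{equation}\label{eq:reg}
\E\sum_{i=1}^M\big(\widetilde W_i(\z_i)-\widetilde W_i(\z^\star)\big)\le\Big(\frac R{\sqrt\gamma}+G_\Psi D\Big)\sqrt M\le2M\Delta .
\end{equation}

\emph{Step 2: one block.} For $i\in\mathscr J_t$ we have $\|\bar\x_i-\bar\x_{tm}\|\le mD/M=D/T$. By convexity of $F$ and Lemma~\ref{lem:key} with $\bv=\bv_t$,
\begin{align*}
\widetilde W_i(\z^\star)&\le F^\star+\Psi_{t-1}(\bar\x_i)+\ip{\nabla\Psi_{t-1}(\bar\x_i)}{\x^\star-\bar\x_i}\\
&\le F^\star+TH_t(\bar\x_{tm})+12\Delta+\ip{\nabla\Psi_{t-1}(\bar\x_i)}{\x^\star-\bv_t}.
\end{align*}
This holds for every realization, so it does not matter that $\bv_t$ is chosen after $\bar\x_i$. The vectors $\eta_i=\y_i+\nabla\Psi_{t-1}(\bar\x_i)$ are martingale differences with $\E\|\eta_i\|^2\le G_\Psi^2$. The definition of $\bv_t$ gives $\sum_{i\in\mathscr J_t}\ip{\y_i}{\x^\star-\bv_t}\ge0$. Hence
\[
\E\sum_{i\in\mathscr J_t}\ip{\nabla\Psi_{t-1}(\bar\x_i)}{\x^\star-\bv_t}\le D\;\E\Big\|\sum_{i\in\mathscr J_t}\eta_i\Big\|\le DG_\Psi\sqrt m\le m\Delta .
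\]
It follows that
\[
\E\sum_{i\in\mathscr J_t}\widetilde W_i(\z^\star)\le m(F^\star+13\Delta)+M\,\E H_t(\bar\x_{tm}).
\]
Sum over $t$ and combine with \eqref{eq:tel} and \eqref{eq:reg}. The terms $H_t$ cancel, and we are left with
\begin{equation}\label{eq:pen}
2\,\E W_T(\bar\z_M)\le F(\z_0)+F^\star+23\Delta .
\end{equation}

\emph{Step 3: returning to a feasible point.} Let $\z_+$ minimize $F$ on $P_T\times I$, so that $\ip{\nabla F(\z_+)}{\z-\z_+}\ge0$ for all $\z$ in that set. Taking $\z=\z_0$ shows that $\Br_F(\z_0,\z_+)\le F(\z_0)-F(\z_+)$. Let $\hat\bv\in P_T$ attain the minimum in \eqref{eq:jensen} for $P=P_T$ and $\x=\bar\x_M$. Taking $\z=(\hat\bv,\bar\lambda_M)$ and using convexity shows that
\[
F(\z_+)\le F(\bar\z_M)+\ip{\nabla F(\z_+)}{\z_+-\bar\z_M}\le F(\bar\z_M)+\ip{\nabla_\x F(\z_+)}{\hat\bv-\bar\x_M}.
\]
Apply Proposition~\ref{prop:model} at $\z_+$ with $\bu=\hat\bv-\bar\x_M$, and then \eqref{eq:jensen}. This gives
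\[
F(\z_+)\le W_T(\bar\z_M)+F(\z_0)-F(\z_+)+\mathcal E .
\]
With \eqref{eq:pen} and $\E\,\mathcal E\le10\Delta$, we get $\E F(\z_+)-F^\star\le\frac34(F(\z_0)-F^\star)+\frac{43}4\Delta$. Finally, conditionally on $P_T$, Lemma~\ref{lem:ogd} and convexity show that the expectation of $F(\z_{\mathrm{out}})$ exceeds $F(\z_+)$ by at most $R/\sqrt{M_0}\le\Delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Each output lies in $P_T\times I\subseteq\X\times I$. The error bound holds for $j=0$, and Lemma~\ref{lem:phase} propagates it because $\frac34+\frac{12}{96}=\frac78$.

Let $J$ be the first index with $(7/8)^JR\le\delta$. Then $J=O(\ell)$, and $\Delta_j>\delta/96$ for $j<J$. In each of these phases,
\[
G_\Psi D/\Delta_j\le17K+LD^2/\Delta_j+B\qquad\text{and}\qquad B\le R/\sqrt{\eps\Delta_j},
\]
so $\beta=O(\sqrt\ell)$. The phase makes
\[
T\le3+\frac{LD^2}{\Delta_j}+(1+2\beta)\frac{GD}{\sqrt{\eps\Delta_j}}
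\]
LMO calls. Summing the geometric sequences over $j<J$ gives \eqref{eq:lmo}.

A phase draws $M_0$ gradients for $\bg$, an expected $\gamma M=M_0$ in the main loop, and $M_0$ in line~\ref{l:final}. It also draws $b$ groups. By Proposition~\ref{prop:grad}, its expected number of evaluations is at most $3M_0\Gamma+b(\Gamma+S)=O(\Gamma K^2+\Gamma KB\ell)$. Summing over $j<J$ gives \eqref{eq:eval}.
\end{proof}

\begin{remark}[Very small smoothing]\label{rem:cap}
One may also run the phases with $\bg=0$, $r=0$, $\mu=G^2/\Delta$ and $B=\tau=0$. Then \eqref{eq:model} holds with $\mathcal E=\Delta/2$, and $\nabla_\bw h=0$ in Lemma~\ref{lem:key}. The same proof gives $O(\log(eR/\delta)+G^2D^2/\delta^2)$ LMO calls and $O(\Gamma R^2/\delta^2)$ evaluations, which recovers the nonsmooth guarantee of \cite{TJNO}. Up to logarithms, this variant helps only when $\eps<\delta^3/(GD)^2$ or $L>G^2/\delta$.
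\end{remark}

\section{Sharpness and the unsmoothed problem}\label{sec:sharp}

We now show that the number of LMO calls cannot be improved beyond logarithms. We then let the smoothing level depend on the accuracy.

\subsection{A matching lower bound}

As in \cite{Jaggi,Lan}, we consider methods whose output lies in the convex hull of the starting point and of the answers of the oracle. These are the only points that the oracle certifies to be feasible. The method may be randomized and may know $f$ completely. The proof adapts the sparsity argument of those papers to the objective \eqref{eq:F}.

\begin{theorem}\label{thm:lower}
Let $G,D,\eps>0$, $L\ge0$ and $t\ge1$, and put $n=2t+2$. There is an instance satisfying Assumptions~\ref{as:set}--\ref{as:cost} with these constants, with $N=1$, $d=n$ and the squared Euclidean cost, on which the output $(\x,\lambda)$ of any such method after at most $t$ LMO calls satisfies
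\[
F(\x,\lambda)-F^\star\ge\frac1{720}\min\Big\{\frac{LD^2}n+\frac{G^2D^2}{\eps n^2},\ \frac{GD}{\sqrt n}\Big\}.
\]
\end{theorem}

\begin{proof}
Take $\Xi=[-1,1]^n$, $\widehat\xi_1=0$, $\sigma=1$ and $\varrho=2n$. Let $\Y$ be the centered ball of radius $D/2$, and let $\X$ be the simplex with vertices $D\mathbf e_i/2$. The starting point is a vertex, and the oracle returns vertices. Write $\bu=\x-\frac D{2n}\mathbf 1$ and $\chi(y)=\sqrt{1+y^2}-1$, and set
\[
f(\x,\zeta)=\frac G{2\sqrt n}\ip\zeta\bu+f_0(\bu),\qquad f_0(\bu)=\frac{G^2}{4L}\,\chi\Big(\frac{2L\|\bu\|}G\Big),
\]
with $f_0=0$ if $L=0$. The function $f_0$ is convex and $L$-smooth, and each of the two terms of $f$ is $G/2$-Lipschitz in $\x$.

Since $c_1\le n\le\varrho$, we have $F(\x,\lambda)\ge F(\x,0)$. Under $\nu_1$ the coordinates of $\zeta$ are independent and symmetric, so
\[
F(\x,0)=f_0(\bu)+\eps\sum_{i=1}^n\log\E\cosh\frac{Gu_i\zeta_i}{2\eps\sqrt n}.
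\]
All terms are nonnegative and vanish at $\bu=0$, which is feasible. Hence $F^\star=0$.

After $t$ calls, at least $n/2$ coordinates of $\x$ are zero. For these, $|u_i|=D/(2n)$, and so $\|\bu\|^2\ge D^2/(8n)$. For $y\ge0$ we have
\[
\log\cosh y\ge\chi(y)\ge\tfrac25\min\{y^2,y\}.
\]
The first inequality follows by comparing derivatives, using $\sinh y\ge y$. The second follows from $\chi(y)=y^2/(1+\sqrt{1+y^2})$. Consequently,
\[
f_0(\bu)\ge\frac25\min\Big\{L\|\bu\|^2,\frac{G\|\bu\|}2\Big\}\ge\min\Big\{\frac{LD^2}{20n},\frac{GD}{15\sqrt n}\Big\}.
\]
Next, $\E|\zeta_i|\ge1-e^{-1/2}>1/3$. By Jensen's inequality, each zero coordinate of $\x$ contributes at least $\eps\log\cosh y$ to $F(\x,0)-f_0(\bu)$, with $y=GD/(12\eps n^{3/2})$. Together these coordinates contribute at least
\[
\frac{\eps n}5\min\{y^2,y\}=\min\Big\{\frac{G^2D^2}{720\,\eps n^2},\frac{GD}{60\sqrt n}\Big\}.
\]
Adding the two lower bounds proves the claim.
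\end{proof}

By Theorems~\ref{thm:main} and~\ref{thm:lower} and Remark~\ref{rem:cap}, the dimension-free LMO complexity of \eqref{eq:F} is
\[
\min\Big\{\frac{LD^2}\delta+\frac{GD}{\sqrt{\eps\delta}},\ \frac{G^2D^2}{\delta^2}\Big\},
\]
up to absolute constants, a factor $\sqrt\ell$ on the term containing $\eps$, and an additive $O(\ell)$.

\subsection{Removing the smoothing}

The function $\mathcal R$ is nonsmooth in general. Approximating it within $\delta$ calls for $\eps$ of order at most $\delta$, and the classical bound $G^2D^2/(\eps\delta)$ is then of order at least $\delta^{-2}$. Theorem~\ref{thm:main} halves this exponent.

\begin{corollary}\label{cor:wdro}
Let Assumptions~\ref{as:set}--\ref{as:cost} hold, with $\Xi$ convex and $c(\xi,\zeta)=\|\xi-\zeta\|^2$. Suppose that $f(\x,\cdot)$ is $L_\xi$-Lipschitz for every $\x\in\X$. For all $\varrho,\delta>0$, one can find $\x\in\X$ with $\E\,\mathcal R(\x)\le\min_\X\mathcal R+\delta$ using
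\[
\widetilde O\Big(1+\frac{LD^2+GD\sqrt d}\delta\Big)
\]
LMO calls. The hidden factor is logarithmic in $1/\delta$ and in the constants of the problem, and has no explicit dependence on $n$ or $N$.
\end{corollary}

\begin{proof}
We have $F_0(\x,\lambda)\ge\lambda\varrho-\|f\|_\infty$ and $F_0(\x,0)\le\|f\|_\infty$. The infimum in \eqref{eq:wdro} can thus be restricted to $I$, with $\lmax=2\|f\|_\infty/\varrho$. Let $D_\Xi=\operatorname{diam}\Xi$, and choose
\[
\sigma=D_\Xi,\qquad \kappa=\min\Big\{1,\frac\delta{4(L_\xi D_\Xi+2\lmax D_\Xi^2)}\Big\},\qquad \eps=\frac\delta{4d\log(e/\kappa)} .
\]
We compare $F$ with $F_0$ by a volume argument, as in \cite{AIM}. Fix $\z\in\X\times I$ and $k$, and let $\zeta^\star$ maximize $f(\x,\cdot)-\lambda c_k$. This function is $(L_\xi+2\lmax D_\Xi)$-Lipschitz on $\Xi$, so it is within $\delta/4$ of its maximum on $(1-\kappa)\zeta^\star+\kappa\Xi$. That subset of $\Xi$ has $\nu_k$-measure at least $e^{-1/2}\kappa^d\ge(\kappa/e)^d$. Therefore $F_0-\delta/2\le F\le F_0$ on $\X\times I$.

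Now apply Theorem~\ref{thm:main} with accuracy $\delta/2$; if $\delta/2\ge R$, the starting point already has this accuracy. The output satisfies
\[
\E\,\mathcal R(\x)\le\E F(\z)+\delta/2\le F^\star+\delta\le\min_\X\mathcal R+\delta .
\]
Substituting $\eps$ in \eqref{eq:lmo} gives the number of calls.
\end{proof}

The corollary is a statement about linear minimizations only. With this choice of $\eps$, the factor $\Gamma$ in \eqref{eq:eval} is exponentially large.

\section{Conclusion}

The curvature of the smoothed WDRO objective has two sources, and they have different costs. The curvature of the loss costs $LD^2/\delta$ linear minimizations, as in empirical risk minimization. The curvature created by the adversary costs only $GD/\sqrt{\eps\delta}$, up to logarithms, and this can be achieved with a sampling cost of order $\delta^{-2}$. We do not know whether the factor $\sqrt\ell$ is necessary, or whether the same bounds hold when the loss can be evaluated only at feasible decisions. We have not tested the method numerically. Its work between oracle calls is substantial, and reducing it would be the first step towards a practical version.

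\appendix
\section{Supporting lemmas}\label{app}

We recall the Donsker--Varadhan inequality and the regret bound for projected gradient steps \cite{Zink}.

\begin{lemma}\label{lem:dv}
For probability measures $Q'\ll Q$ and a bounded measurable function $\phi$,
\[
\E_{Q'}\phi\le\KL(Q'\|Q)+\log\E_Qe^\phi .
\]
\end{lemma}

\begin{proof}
The right-hand side minus the left-hand side equals $\KL(Q'\|Q^\phi)\ge0$, where $Q^\phi$ is the probability measure proportional to $e^\phi Q$.
\end{proof}

\begin{lemma}\label{lem:ogd}
Let $\mathscr C$ be a compact convex set of diameter at most $D$, and let $\z_1\in\mathscr C\times I$. For $i=1,\dots,M$, let $\bd_i=(\bd_i^\x,d_i^\lambda)$ be random vectors with $\E\|\bd_i^\x\|^2\le V_\x^2$ and $\E(d_i^\lambda)^2\le V_\lambda^2$. With $\Pi$ denoting projection, set
\[
\x_{i+1}=\Pi_{\mathscr C}\Big(\x_i-\frac{D}{V_\x\sqrt M}\,\bd_i^\x\Big),\qquad
\lambda_{i+1}=\Pi_I\Big(\lambda_i-\frac{\lmax}{V_\lambda\sqrt M}\,d_i^\lambda\Big).
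\]
Then $\E\sum_{i=1}^M\ip{\bd_i}{\z_i-\z}\le(DV_\x+\lmax V_\lambda)\sqrt M$ for every $\z\in\mathscr C\times I$.
\end{lemma}

\begin{proof}
Let $\eta=D/(V_\x\sqrt M)$. Projection is nonexpansive, so
\[
2\eta\ip{\bd_i^\x}{\x_i-\x}\le\|\x_i-\x\|^2-\|\x_{i+1}-\x\|^2+\eta^2\|\bd_i^\x\|^2 .
\]
Summing and taking expectations bounds the $\x$-part by $D^2/(2\eta)+\eta MV_\x^2/2=DV_\x\sqrt M$. The $\lambda$-part is treated in the same way.
\end{proof}

\end{document}
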